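\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ReLU}{\operatorname{ReLU}}
\newcommand{\Ups}{\Upsilon}

\title{A Commutation Identity for Exact ReLU Realization\\ of Homogeneous Curve Refinements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a refinement operator
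\[
(V\gamma)(t)=\sum_{j\in\Z}A_j\gamma(Mt-j)
\]
with an integer dilation \(M\ge2\) and a finite matrix mask. Bolorkhuu and Gantumur proved that,
for a compactly supported continuous piecewise linear curve \(\gamma\), the iterate \(V^n\gamma\)
is the output of a ReLU network of fixed width and depth \(O(n)\). We give a short, self-contained
proof. After the dimension is doubled, the mask is nonnegative, and every power of the operator
then commutes with ReLU on coordinate curves supported in an interval of length one. It follows
that the refinement iterates of finitely many hat functions are themselves the neurons of a
network. The proof needs no digits, residual controller, selectors, product gadget, or gluing.
The network has explicit width and depth \(n+1\), and it repeats a single layer whose weights do
not depend on \(n\).
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:introduction}

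\subsection{Background and motivation}

Refinement iterates can have exponentially many affine pieces, yet narrow ReLU networks of linear
depth compute them exactly. This was shown for scalar binary masks by Daubechies et al.\
\cite{refinable}. Bolorkhuu and Gantumur \cite{loop} extended the result to the operators
\begin{equation}
\label{eq:V}
(V\gamma)(t)=\sum_{j\in\Z}A_j\gamma(Mt-j)
\end{equation}
on continuous piecewise linear (CPwL) curves \(\gamma:\R\to\R^p\). Here \(M\ge2\) is an integer and
\((A_j)\) is a finitely supported sequence of real \(p\times p\) matrices, called the mask.

Both proofs express \(V^n\gamma(t)\) through a product of matrices selected by the digits of
\(t\), that is, by the orbit of \(t\) under the residual map \(t\mapsto Mt \bmod 1\). Digits are
discontinuous and networks are continuous, and most of the work goes into reconciling the two.
In \cite{loop} this takes a controller on a polygonal loop, two complementary readouts, selectors
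with exponentially short transitions, a product gadget, and a gluing step.

Later papers have improved this scheme. Residual memory allows the orbit to be replayed backward
\cite{memory}. For binary masks, the selectors can be replaced by a two-chart switch, which gives
weights bounded independently of \(n\) \cite{atlas}, or by tent-map folding and a cone switch
\cite{folding}. Affine refinement on lattices of any dimension is treated in \cite{lattice}.
The most economical argument we know for general \(M\) and \(p\) is Gantumur's periodization
\cite{periodization}, in which a refinement step is one fixed matrix followed by clipping. It
still requires a polyhedral controller to supply the clipping heights, two passes along the
orbit, an amplitude normalization, and the extension and ReLU representation of multivariate CPwL
maps. All of these constructions compute some version of the residual orbit and use it to drive
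a gate.

The proof given here does not compute the orbit and has no gate. Write \(\sigma=\ReLU\), and
suppose for the moment that the mask is scalar and nonnegative. If \(g\) is supported in an
interval of length one, then \(V^ng\) consists of nonoverlapping copies of \(g\) with nonnegative
amplitudes, so \(V^n\sigma(g)=\sigma(V^ng)\). We exhibit a finite row \(G\) of such functions for
which \(VG=\sigma(G)K\) and \(\gamma=\sigma(G)c\), with a constant matrix \(K\) and a constant
vector \(c\). The rows \(Z_n:=V^n\sigma(G)\) then satisfy
\[
Z_{n+1}=\sigma(V^nVG)=\sigma(Z_nK),\qquad V^n\gamma=Z_nc,
\]
and these equations describe a ReLU network.

Several ingredients have precedents. Seeds are decomposed into hats of short support in
\cite{refinable,loop}, and our recursion multiplies the mask matrices in the same order as the
adjoint recursions there. Separation of translates is also central to \cite{periodization}.
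Producing well-separated hats of one sign as the positive part of a coarser spline is a device
from the realization of free-knot splines in \cite{nonlinear}. The iterated mask in
\eqref{eq:iterated-mask} is standard in subdivision \cite{subdivision}, and the sign splitting in
\S\ref{ss:doubling} is folklore. What we add is the use of commutation with all powers of the
operator, on a finite family that reproduces itself under refinement.

\subsection{Main results}

As in \cite{loop}, \(\Ups_{w,d}(\ReLU;1,p)\) denotes the class of maps \(\R\to\R^p\) computed by
fully connected ReLU networks of width \(w\) and depth \(d\). For an integer \(L\ge1\), the
operator \(V\) \emph{preserves the support window} \([0,L]\) if \(\supp Vf\subset[0,L]\) for every
CPwL curve \(f\) with \(\supp f\subset[0,L]\).

\begin{theorem}
\label{thm:main}
Suppose that \(V\) preserves the support window \([0,L]\). Let \(\gamma:\R\to\R^p\) be a CPwL
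curve supported in \([0,L]\) with at most \(m\) breakpoints, and put
\[
C_0:=4p^2\bigl(M(3L+2)+m\bigr).
\]
Then
\[
V^n\gamma\in\Ups_{C_0,\,n+1}(\ReLU;1,p),\qquad n\ge1.
\]
All weights and biases can be taken from a finite set that is independent of \(n\).
\end{theorem}

Since \(n+1\le2n\), this contains the main theorem of \cite{loop} (Theorem 1.1 there), with the
required dependence of the constants on \(M,p,L,m\) alone and with depth constant \(C_1=2\).
It also gives the accompanying coefficient bound \(C_2\Lambda^n\), with \(\Lambda=1\). At fixed
width, the linear order of the depth cannot be improved in general; see
\cite[\S3.4]{chronological}.

The same argument gives depth \(n+1\) for stage-dependent forcing and for open curves, where
\cite{loop} obtains \(O(n^2)\). Bounded weights and linear depth with forcing are already known
from \cite{lattice,periodization}. Those papers also cover multivariate parameter domains, which
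we do not consider.

\subsection{Structure of the paper}

Section~\ref{sec:preliminaries} sets the conventions and replaces the mask by a nonnegative one.
Section~\ref{sec:proof} proves Theorem~\ref{thm:main}. Neither section relies on a result from
the literature. Section~\ref{sec:corollaries} treats forcing terms and open curves, and
Section~\ref{sec:conclusions} concludes.

\section{Preliminaries and notation}
\label{sec:preliminaries}

From now on, \(V\) is the operator \eqref{eq:V} and preserves the support window \([0,L]\).

\subsection{Network classes and CPwL functions}

The function \(\sigma(s)=\max\{s,0\}\) acts entrywise on vectors and matrices, and inequalities
between them are entrywise. A hidden layer is an affine map followed by \(\sigma\). A network of
width \(w\) and depth \(d\) consists of \(d\) hidden layers, each with at most \(w\) neurons, and
an affine output map. Hidden values are nonnegative, so the depth can always be increased by
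inserting identity layers.

A breakpoint of a CPwL curve \(f\) is a point \(x\) at which the slope jump
\([f']_x:=f'(x+)-f'(x-)\) is nonzero. If \(f\) has finitely many breakpoints and vanishes near
\(-\infty\), then
\begin{equation}
\label{eq:hinge-expansion}
f(t)=\sum_x\sigma(t-x)\,[f']_x,
\end{equation}
because the difference of the two sides has no breakpoints and vanishes near \(-\infty\).

\subsection{The support convention}

\begin{lemma}[Support of the mask]
\label{lem:mask}
If \(A_j\ne0\), then \(0\le j\le(M-1)L\).
\end{lemma}

\begin{proof}
Choose \(v\) with \(A_jv\ne0\). For \(x\in(0,L)\), take a hat function \(\varphi\) with
\(\varphi(x)=1\), supported in \([0,L]\cap(x-1,x+1)\). The value of \(V(\varphi v)\) at
\((x+j)/M\) is \(A_jv\ne0\), so \(0\le x+j\le ML\). Now let \(x\to0\) and \(x\to L\).
\end{proof}

\subsection{Passing to a nonnegative mask}
\label{ss:doubling}

Put \(q:=2p\), and define
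\[
P_j:=\begin{pmatrix}\sigma(A_j)&\sigma(-A_j)\\ \sigma(-A_j)&\sigma(A_j)\end{pmatrix}\ge0,
\qquad
(Uf)(t):=\sum_{j\in\Z}P_jf(Mt-j)
\]
for \(f:\R\to\R^q\). Let \(D:=(I_p\ \ {-I_p})\). From \(\sigma(s)-\sigma(-s)=s\) we get
\(DP_j=A_jD\), and hence \(DU=VD\). Therefore every curve \(\gamma:\R\to\R^p\) satisfies
\begin{equation}
\label{eq:doubling}
V^n\gamma=D\,U^n\widehat\gamma,
\qquad\text{where}\quad
\widehat\gamma:=\begin{pmatrix}\gamma\\0\end{pmatrix}.
\end{equation}
We let \(U\) act on matrix-valued functions column by column. By linearity, \(U(FK)=(UF)K\) for
every constant matrix \(K\) of compatible size.

\section{The commutation identity and the homogeneous theorem}
\label{sec:proof}

\subsection{Overview}

The proof has three steps.
\begin{enumerate}
\item In \S\ref{ss:commutation} we show that \(U^n\) commutes with \(\sigma\) on coordinate curves
of short support.
\item In \S\ref{ss:hinges} we localize \eqref{eq:hinge-expansion}, so that \(\sigma\) is applied
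only to functions of short support with breakpoints on one fixed grid.
\item In \S\ref{ss:recursion} we combine these two facts and read off the network.
\end{enumerate}

\subsection{Refinement commutes with ReLU}
\label{ss:commutation}

\begin{lemma}[Commutation identity]
\label{lem:commutation}
Let \(g:\R\to\R\) vanish outside an open interval of length one, and let \(e\) be a standard
coordinate vector of \(\R^q\). Then
\[
U^n\bigl(\sigma(ge)\bigr)=\sigma\bigl(U^n(ge)\bigr),\qquad n\ge1.
\]
\end{lemma}

\begin{proof}
Iterating the definition of \(U\) gives a finite sum
\begin{equation}
\label{eq:iterated-mask}
(U^nf)(t)=\sum_{k\in\Z}P^{(n)}_kf(M^nt-k),
\end{equation}
in which each \(P^{(n)}_k\) is a sum of products of the \(P_j\), and so is nonnegative. Fix \(t\).
An open interval of length one contains at most one of the points \(M^nt-k\). Hence there is an
index \(k\) such that all other terms of \eqref{eq:iterated-mask} vanish, both for \(f=ge\) and
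for \(f=\sigma(ge)=\sigma(g)e\). With \(s:=g(M^nt-k)\) and \(w:=P^{(n)}_ke\), the claim reads
\(\sigma(s)w=\sigma(sw)\). This holds because \(w\ge0\).
\end{proof}

\subsection{Local hinges}
\label{ss:hinges}

By a \emph{grid spline} we mean a CPwL function whose breakpoints lie in \(\frac13\Z\). It is
determined by its values on \(\frac13\Z\).

\begin{definition}[Local hinge]
\label{def:hinge}
Given \(\xi\in\R\), let \(a\in\frac13\Z\) satisfy \(a\le\xi<a+\frac13\). Let \(g_\xi\) be the grid
spline that equals \(t-\xi\) at \(t=a\) and \(t=a+\frac13\), and equals zero at all other points of
\(\frac13\Z\). The \emph{local hinge} at \(\xi\) is \(h_\xi:=\sigma(g_\xi)\).
\end{definition}

The function \(g_\xi\) vanishes outside \((a-\frac13,a+\frac23)\), so
Lemma~\ref{lem:commutation} applies to it. It is nonpositive to the left of \(\xi\) and
nonnegative to the right. Thus \(h_\xi\) is the hat with breakpoints
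\(\xi<a+\frac13<a+\frac23\) and slope jump \(1\) at \(\xi\); see Figure~\ref{fig:hinge}. If
\(\xi\in\frac13\Z\), then \(3h_\xi\) is the grid spline equal to \(1\) at \(\xi+\frac13\) and to
\(0\) at the other grid points.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=2.4cm,y=2cm]
\draw[gray,->] (-1.5,0)--(2.6,0);
\draw[dashed,thick] (-1,0)--(0,-0.4)--(0.4,0);
\draw[very thick] (-1.4,0)--(0.4,0)--(1,0.6)--(2,0)--(2.4,0);
\foreach \x in {-1,0,0.4,1,2} \draw (\x,-0.04)--(\x,0.04);
\node[above] at (-1,0.04) {\(a-\frac13\)};
\node[above] at (0,0.04) {\(a\)};
\node[below] at (0.45,-0.04) {\(\xi\)};
\node[below] at (1,-0.04) {\(a+\frac13\)};
\node[below] at (2,-0.04) {\(a+\frac23\)};
\node at (1.65,0.42) {\(h_\xi\)};
\node at (-0.6,-0.33) {\(g_\xi\)};
\end{tikzpicture}
\caption{The local hinge \(h_\xi\) (solid) and the negative part of the graph of \(g_\xi\)
(dashed).}
\label{fig:hinge}
\end{figure}

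Set
\[
J:=\bigl[-\tfrac13,L+\tfrac13\bigr),
\qquad
\Xi_*:=J\cap\tfrac1{3M}\Z,
\qquad\text{so that}\quad |\Xi_*|=M(3L+2).
\]
A \emph{knot set} is a finite set \(\Xi\) with \(\Xi_*\subset\Xi\subset J\).

\begin{lemma}[Local hinge expansion]
\label{lem:expansion}
Let \(\Xi\) be a knot set.
\begin{enumerate}
\item[(i)] Every CPwL curve \(f:\R\to\R^q\) with support in \(\overline J\) and breakpoints in
\(\Xi\cup\frac13\Z\) has the form \(f=\sum_{\xi\in\Xi}h_\xi v_\xi\) with \(v_\xi\in\R^q\).
\item[(ii)] The hypotheses of \textup{(i)} hold for \(f=U(g_\eta v)\), for all \(\eta\in J\) and
\(v\in\R^q\).
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If \(\xi\notin\frac13\Z\), then \(\xi\) is the only breakpoint of \(h_\xi\) outside
\(\frac13\Z\), and the slope jump there is \(1\). Hence
\[
r:=f-\sum_{\xi\in\Xi\setminus\frac13\Z}h_\xi\,[f']_\xi
\]
is a grid spline. It is supported in \([-\frac13,L+\frac23]\), so it vanishes at all grid points
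other than \(0,\frac13,\dots,L+\frac13\). Comparing grid values gives
\[
r=\sum_{\xi\in J\cap\frac13\Z}3h_\xi\;r\bigl(\xi+\tfrac13\bigr),
\]
and \(J\cap\frac13\Z\subset\Xi\).

(ii) The grid spline \(g_\eta\) is supported in \([-\frac23,L+\frac23]\). By
Lemma~\ref{lem:mask}, only indices \(0\le j\le(M-1)L\) occur in \(U\). For these, the function
\(t\mapsto g_\eta(Mt-j)\) is supported in \([-\frac2{3M},L+\frac2{3M}]\), which lies in
\(\overline J\) because \(M\ge2\). Its breakpoints belong to
\(\overline J\cap\frac1{3M}\Z\subset\Xi_*\cup\frac13\Z\).
\end{proof}

For instance, when \(M=2\), the expansion of the dilated hat \(g_0(2t)\) is
\(2h_0(t)-4h_{1/6}(t)\).

\subsection{Recursive realization on the line}
\label{ss:recursion}

Let \(\gamma\) be as in Theorem~\ref{thm:main}. Let \(\Xi=\{\xi_1,\dots,\xi_N\}\) be the union of
\(\Xi_*\) and the set of breakpoints of \(\gamma\). This is a knot set, and \(N\le M(3L+2)+m\).
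Define the \(q\times qN\) matrix functions
\begin{equation}
\label{eq:GH}
G:=\bigl(g_{\xi_1}I_q\ \cdots\ g_{\xi_N}I_q\bigr),
\qquad
H:=\sigma(G)=\bigl(h_{\xi_1}I_q\ \cdots\ h_{\xi_N}I_q\bigr),
\end{equation}
and put \(Z_n:=U^nH\).

\begin{proposition}[One layer per refinement step]
\label{prop:recursion}
There are \(K\in\R^{qN\times qN}\) and \(c\in\R^{qN}\) such that, for all \(n\ge0\) and
\(t\in\R\),
\[
Z_{n+1}(t)=\sigma\bigl(Z_n(t)K\bigr),
\qquad
(V^n\gamma)(t)=DZ_n(t)c.
\]
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:expansion} to each column of \(UG\) and to \(\widehat\gamma\). This gives
constant \(K\) and \(c\) with \(UG=HK\) and \(\widehat\gamma=Hc\). Lemma~\ref{lem:commutation}
applies to each column of \(G\), so
\begin{equation}
\label{eq:key}
Z_{n+1}=U^{n+1}\sigma(G)=\sigma\bigl(U^{n+1}G\bigr)=\sigma\bigl(U^n(HK)\bigr)=\sigma(Z_nK).
\end{equation}
By \eqref{eq:doubling}, we also have \(V^n\gamma=DU^n(Hc)=DZ_nc\).
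\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first hidden layer consists of the \(N+2\) neurons \(\sigma(t-x)\) with
\(x\in\Xi\cup\{L+\frac13,L+\frac23\}\). These points include all breakpoints of \(H\), so by
\eqref{eq:hinge-expansion} the matrix \(Z_0(t)=H(t)\) is a linear function of this layer.

The next \(n\) hidden layers consist of the entries of \(Z_1(t),\dots,Z_n(t)\). By
Proposition~\ref{prop:recursion}, each of them is obtained from the preceding layer by a linear
map followed by \(\sigma\), and \((V^n\gamma)(t)\) is a linear function of the last one.

The depth is \(n+1\), and the width is \(\max\{N+2,q^2N\}=4p^2N\le C_0\). Only four affine maps
occur: those of the first two layers, the repeated map \(Z\mapsto ZK\), and the output map
\(Z\mapsto DZc\). None of them depends on \(n\).
\end{proof}

\begin{remark}
The digits of \(t\) are encoded in the index \(k\) in the proof of Lemma~\ref{lem:commutation}.
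That index is discontinuous in \(t\), but the identity \(\sigma(s)w=\sigma(sw)\) holds whatever
its value is, so the network never has to find it. Similarly, the position factor \(s\) and the
amplitude \(w\) occur only through their product, so the network never has to multiply them.
This is why the controller and the product gadget of \cite{loop} have no counterpart here.
\end{remark}

\section{Corollaries and applications}
\label{sec:corollaries}

The network for \(V^n\gamma\) passes through all lower powers of the operator. Sums of iterates
therefore need a running total, but no additional depth.

\subsection{Stage-dependent forcing}

\begin{corollary}[Stage-dependent forcing]
\label{cor:forcing}
Let \(\gamma,B_0,B_1,\dots:\R\to\R^p\) be CPwL curves supported in \([0,L]\), each with at most
\(m\) breakpoints, and let \(W_rf:=Vf+B_r\). With \(C_0\) as in Theorem~\ref{thm:main},
\[
W_{n-1}\cdots W_0\gamma\in\Ups_{C_0+2p,\,n+1}(\ReLU;1,p),\qquad n\ge1.
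\]
\end{corollary}

\begin{proof}
By linearity, the iterate equals \(\sum_{k=0}^nV^kf_k\), where \(f_n:=\gamma\) and
\(f_k:=B_{n-1-k}\) for \(k<n\). Define \(G_k\) and \(H_k\) by \eqref{eq:GH}, using the knot set
formed by \(\Xi_*\) and the breakpoints of \(f_k\). Lemma~\ref{lem:expansion} gives constant
\(K_k\) and \(c_k\) with \(UG_{k+1}=H_kK_k\) and \(\widehat f_k=H_kc_k\); here we use that part
(ii) allows every \(\eta\in J\). Put \(Z_k:=U^kH_k\). As in \eqref{eq:key},
\[
Z_{k+1}=\sigma\bigl(U^{k+1}G_{k+1}\bigr)=\sigma(Z_kK_k),
\qquad
V^kf_k=DZ_kc_k.
\]
Build the network as before. For \(1\le k\le n\), add the \(2p\) neurons \(\sigma(\pm S_k)\) to the
layer holding \(Z_k\), where \(S_k:=\sum_{i<k}V^if_i\). Then \(S_1=DZ_0c_0\) is a linear function
of the first layer, and
\[
S_{k+1}=\sigma(S_k)-\sigma(-S_k)+DZ_kc_k
\]
is a linear function of the layer holding \(Z_k\). The output is \(S_{n+1}\).
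\end{proof}

\subsection{Open curves and polygonal generators}

\begin{corollary}[Open curves]
\label{cor:open}
Let \(\gamma:\R\to\R^p\) be CPwL and constant near each of \(\pm\infty\), and suppose that
\(B:=V\gamma-\gamma\) is supported in \([0,L]\). Then, for \(n\ge1\), the curve \(V^n\gamma\) has
an exact ReLU realization of depth \(n+1\) and of width independent of \(n\).
\end{corollary}

\begin{proof}
Telescoping gives \(V^n\gamma=\gamma+\sum_{k<n}V^kB\). Realize the sum by
Corollary~\ref{cor:forcing}, with zero initial curve and \(B_r=B\). Enlarge the first layer by the
neurons \(\sigma(t-x)\) at the breakpoints \(x\) of \(\gamma\). By \eqref{eq:hinge-expansion},
applied to \(\gamma-\gamma(-\infty)\), the value \(\gamma(t)\) is an affine function of this layer,
and we add it to \(S_1\).
\end{proof}

\begin{example}[Polygonal generators {\cite[\S4.4]{loop}}]
Suppose that the mask is supported in \(\{0,\dots,M-1\}\) and that \(\sum_jA_jv=v\) for a vector
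\(v\). Let \(\gamma(t):=(\sigma(t)-\sigma(t-1))v\). Both \(\gamma\) and \(V\gamma\) equal \(0\) for
\(t\le0\) and \(v\) for \(t\ge1\), so Corollary~\ref{cor:open} applies with \(L=1\). The Koch
polygons are the case in which \(M=4\), \(v=(1,0)\), and \(3A_0,\dots,3A_3\) are the rotations
through \(0,\frac\pi3,-\frac\pi3,0\).
\end{example}

\section{Conclusions}
\label{sec:conclusions}

The homogeneous realization theorem follows from two elementary facts. Nonnegative refinement
commutes with ReLU on coordinate curves of short support, and the refinement of a grid spline is
a linear combination of positive parts of short grid splines. Together they turn each refinement
step into the same ReLU layer, valid on the whole line.

We have not optimized the width. It is quadratic in \(p\) because the \(2p\) rows of \(Z_n\) are
propagated side by side, each by the same matrix \(K\). As in \cite{loop}, the realization is
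exact in real arithmetic, and we make no claim about rounding errors.

\begin{thebibliography}{99}

\bibitem{loop}
B.~Bolorkhuu and T.~Gantumur,
\emph{Exact loop controllers for ReLU realization of homogeneous curve refinements},
arXiv:2605.01655, 2026.

\bibitem{memory}
B.~Bolorkhuu and T.~Gantumur,
\emph{Exact ReLU realization of affine one-dimensional refinement iterates via residual memory
and offset frames}, arXiv:2607.20586, 2026.

\bibitem{folding}
B.~Bolorkhuu and T.~Gantumur,
\emph{Exact ReLU realization of binary affine refinement iterates via reflection folding and cone
switching}, arXiv:2609.11962, 2026.

\bibitem{lattice}
B.~Bolorkhuu and T.~Gantumur,
\emph{Atlas selectors and residual memory for exact ReLU realization of lattice refinement
iterates}, arXiv:2612.33135, 2026.

\bibitem{subdivision}
A.~S. Cavaretta, W.~Dahmen, and C.~A. Micchelli,
\emph{Stationary subdivision}, Mem. Amer. Math. Soc. \textbf{93} (1991), no.~453.

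\bibitem{refinable}
I.~Daubechies, R.~DeVore, N.~Dym, S.~Faigenbaum-Golovin, S.~Z. Kovalsky, K.-C. Lin, J.~Park,
G.~Petrova, and B.~Sober,
\emph{Neural network approximation of refinable functions},
IEEE Trans. Inform. Theory \textbf{69} (2023), 482--495; arXiv:2107.13191.

\bibitem{nonlinear}
I.~Daubechies, R.~DeVore, S.~Foucart, B.~Hanin, and G.~Petrova,
\emph{Nonlinear approximation and (deep) ReLU networks},
Constr. Approx. \textbf{55} (2022), 127--172; arXiv:1905.02199.

\bibitem{atlas}
T.~Gantumur,
\emph{Neural network realization of binary refinement iterates via a two-chart atlas selector},
arXiv:2608.02624, 2026.

\bibitem{periodization}
T.~Gantumur,
\emph{Exact ReLU realization of lattice refinement via periodization},
arXiv:2612.46564, 2026.

\bibitem{chronological}
Y.~Li and Y.~Wang,
\emph{Chronological stability for nonstationary matrix refinement},
arXiv:2609.13981, 2026.

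\end{thebibliography}

\end{document}
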